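# Beyond Private Counts: Lower Bounds and a Linear Privacy Cost for Full-Information Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of pure differential privacy in adversarial Markov decision processes (MDPs) with $X$ states, $A$ actions, horizon $H$ and $K$ episodes. Transitions are unknown, feedback is full-information, the adversary is oblivious, and $\varepsilon\le1$. Bai et al. [2024] bound this cost by $\widetilde O(X^2AH^2/\varepsilon)$, using the accuracy of private visitation counts. We first show that accuracy alone cannot give a factor below $X^2A$. Their particular counts force regret $\Omega(X^{3/2}A/\varepsilon)$ when $\varepsilon\le X^{-1/2}$. We then construct a jointly private learner that releases no transition counts and has expected regret $\widetilde O(H^9(\sqrt{XAK}+XA/\varepsilon)+H^6X^2A)$. If $\varepsilon\le1/X$ or $K\ge X^3A$, this is optimal up to logarithms and powers of $H$ among learners whose policies are private with respect to each user's record. For fixed $A$, the same holds among all jointly private learners. The lower bounds are capped at $K$ and assume $\log_AX\lesssim H\lesssim X$.

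## 1 INTRODUCTION

Reinforcement learning (RL) systems often learn from one person per episode. The states that a person visits and the losses that she reports may be sensitive, and losses may vary arbitrarily between people. Adversarial MDPs under joint differential privacy (JDP) model both features.

Bai et al. [2024] initiated the study of this model. Their learner receives private counts of all transitions $(x,a,x')$, each accurate to within $E=\widetilde O(H/\varepsilon)$. Under full information, the count error adds $\widetilde O(HX^2AE)$ to the regret. This is the number of counts times the error of each, and it is natural to ask whether privacy has to cost so much.

Adversarial losses make the question delicate. The value function changes in every episode, so the same private transitions must answer $K$ different questions. A published model answers them all, but it has $X^2A$ entries. If the model stays secret, one transition can affect the statistics of every earlier state in every later episode.

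We determine how far the bound can be improved in $X$, $A$, $K$ and $\varepsilon$, for full information and oblivious losses.

1. We prove that the term $X^2AE$ is necessary for learners that rely only on the accuracy of the counts. For the specific counts of Bai et al. and $\varepsilon\le X^{-1/2}$, we prove a lower bound of order $X^{3/2}A/\varepsilon$.

2. We give a polynomial-time learner whose privacy cost is linear in $XA$. It keeps its model secret and releases three statistics per binary decision, together with state-action visit counts. Its bound has larger powers of $H$ and an $X^2A$ term that does not involve $\varepsilon$.

3. We show that $XA/\varepsilon$ is necessary for *record-private* learners (Definition 2.1), and that $X/\varepsilon$ is necessary for all JDP learners.

| Learners | Upper bound | Lower bound |
|---|---|---|
| Using arbitrary $E$-accurate counts | $X\sqrt{AK}+X^2AE$ [Bai et al.] | $X^2AE$ (Thm. 3.1a) |
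| Using Binary Mechanism counts, $\varepsilon\le X^{-1/2}$ | $X\sqrt{AK}+X^2A/\varepsilon$ [Bai et al.] | $X^{3/2}A/\varepsilon$ (Thm. 3.1b) |
| Record-private | $\sqrt{XAK}+XA/\varepsilon+X^2A$ (Thm. 5.2) | $\sqrt{XAK}+XA/\varepsilon$ (Thm. 3.2a) |
| JDP | the same | $\sqrt{XAK}+X/\varepsilon$ (Thm. 3.2b) |

Table 1: Worst-case expected regret, omitting logarithms and powers of $H$. Lower bounds are capped at $K$ and assume (3.1). The first row also assumes $E\ge2\log_2(X/\delta)$.

### 1.1 RELATED WORK

For stochastic losses, the count-based algorithms of Vietri et al. [2020], Chowdhury and Zhou [2022] and Qiao and Wang [2023] also have privacy terms quadratic in the number of states. Vietri et al. state a JDP lower bound linear in $XA$. Luu [2026] shows that it fails with uniform constants, because JDP hides a user's own action. We therefore separate two privacy notions. He [2026] treats private linear MDPs with adaptive rewards, at rate $K^{3/4}$.

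Without privacy, Rosenberg and Mansour [2019] obtain regret $\widetilde O(HX\sqrt{AK})$. Tiapkin et al. [2025] reduce $X$ to $\sqrt X$ in the leading term, and Li and Tsuchiya [2026] reach the optimal $H\sqrt{XAK}$.

Our construction draws on several known ideas:

- Policy optimization with bonuses and logarithmic barriers [Luo et al., 2021, Dann et al., 2023].
- Lazy private updates [Asi et al., 2023].
- Paying for errors with negative regret [Agarwal et al., 2017].
- Betting on recent partial sums [Kapralov and Panigrahy, 2011].
- Generalization from privacy [Dwork et al., 2015].

Agarwal and Singh [2017] obtain additive privacy costs by comparison with a single initial perturbation. That argument needs inputs that are independent of the noise, which ours are not. Lemma 5.5 replaces it.

## 2 PRELIMINARY

### 2.1 ADVERSARIAL MDPS

The $X$ states form layers $\mathcal X_0=\{x_0\},\dots,\mathcal X_H=\{x_H\}$, and there are $A\ge2$ actions. An unknown kernel $P$ moves from each layer to the next. Loss functions $\ell_1,\dots,\ell_K$, with values in $[0,1]$, are fixed in advance.

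In episode $k$ the learner executes a Markov policy $\pi_k$. It then receives the user's *record*, which consists of her state-action trajectory and the whole function $\ell_k$. With $q^\pi(x,a)$ the probability that $\pi$ visits $(x,a)$, the regret is
$$\mathcal R_K=\sum_{k=1}^K\langle q^{\pi_k},\ell_k\rangle-\min_\pi\sum_{k=1}^K\langle q^\pi,\ell_k\rangle .$$
Let $q^*$ be the occupancy measure of a minimizer. We write $PV(x,a)=\sum_{x'}P(x'|x,a)V(x')$.

### 2.2 PRIVACY AND PRIVATE COUNTS

Throughout, $0<\varepsilon\le1$.

**Definition 2.1 (Record privacy)** *A learner is $\varepsilon$-record-private if replacing one record in any sequence of records changes the probability of every event about $(\pi_1,\dots,\pi_K)$ by a factor of at most $e^\varepsilon$.*

**Definition 2.2 (JDP)** *Let each user consist of a loss function and a next state for every pair $(x,a)$. A learner is $\varepsilon$-JDP if replacing one user changes the probability of every event about the other users' actions by a factor of at most $e^\varepsilon$.*

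Record privacy implies JDP, by averaging over the record of the replaced user. This is the billboard argument [Hsu et al., 2014], which is also the route taken by Bai et al.

The *Binary Mechanism* [Dwork et al., 2010, Chan et al., 2011] with scale $b$ divides a stream into dyadic blocks of lengths $2^0,\dots,2^{m-1}$, where $m=\lfloor\log_2K\rfloor+1$. When a block ends, it releases the block's sum plus independent $\mathrm{Lap}(b)$ noise. Its *estimate* of the running sum adds the released blocks given by the binary expansion of the elapsed time.

A learner is *count-based* if it sees trajectories only through released counts of pairs $(x,a)$ and triples $(x,a,x')$. It may know all losses exactly. Bai et al. require the following property.

**Assumption 2.3 ($E$-accurate counts)** *With probability at least $1-2\delta$, the following hold in all episodes. Every released count is within $E$ of the true count. Triple counts are positive and sum to the corresponding pair count. Pair counts are never below the truth.*

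## 3 LOWER BOUNDS

In this section we assume
$$H\ge2\lceil\log_AX\rceil+4,\qquad X\ge16H.\tag{3.1}$$
Put $G=\lfloor X/8\rfloor\ge12$. A deterministic tree with at most $2G+H$ states leads from $x_0$ to $G$ leaves, after which at least $H/2$ decision layers remain. We call its $R=GA$ leaf-action pairs *arms*. States unused by a construction are unreachable.

Averaging and Markov's inequality give the following fact.

$(\star)$ For any learner, instance and $K'\le K$, some arm is pulled fewer than $2K'/R\le K'/2$ times in the first $K'$ episodes, with probability at least $1/2$.

### 3.1 COUNT-BASED LEARNERS

**Theorem 3.1** *Assume (3.1) and fix a count-based learner.*

*(a) If $0<\delta\le1$ and $E\ge2\log_2(X/\delta)$, there are an instance and a counter satisfying Assumption 2.3 on that instance such that $\mathbb E\mathcal R_K=\Omega(\min\{K,X^2AE\})$.*

*(b) Suppose the counts are any post-processing of Binary Mechanisms of scale $b\ge4\sqrt{mX}$, one for each pair and triple. Then some instance has $\mathbb E\mathcal R_K=\Omega(\min\{K,X^{3/2}Ab/\sqrt m\})$.*

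The Central Privatizer of Bai et al. has $b=3H\log K/\varepsilon$. For $K\ge2$ and $\varepsilon\le X^{-1/2}$, part (b) therefore gives $\Omega(\min\{K,X^{3/2}AH/\varepsilon\})$.

**Proof** After the tree, place $2G$ *middle* states, all of which lead to one common chain. Half of them have loss one, and all other losses are zero. Under $P_0$, every arm leads to a uniform middle state. Under $P_i$, arm $i$ instead leads to a uniform middle state of loss zero.

Fix an integer $n_0\ge1$ and let $K'=\min\{K,\lfloor Rn_0/2\rfloor\}$. Under $P_i$, attach a *surrogate* trajectory to each episode. It equals the true trajectory, except in the first $n_0$ episodes that pull $i$. In those, the middle state is redrawn uniformly from all $2G$ states, and the action there is redrawn from the policy. Until $i$ has been pulled more than $n_0$ times, surrogates are distributed as trajectories of $P_0$.

Choose $i$ by $(\star)$ under $P_0$, and let $\mathcal E$ be the event described there. If the counter is fed surrogates, then $\mathbb P(\mathcal E)\ge1/2$ under $P_i$ as well. Missing arm $i$ costs $1/2$, so the regret is at least $\mathbb P(\mathcal E)K'/4$.

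Let $n_y$ and $n'_y$ be the numbers of true and surrogate visits to a middle state $y$ during the modified episodes. Each is stochastically dominated by $\mathrm{Bin}(n_0,1/G)$.

*(a)* Take $n_0=\lfloor GE/12\rfloor$. The counter adds $E/(2|\mathcal X_{h+1}|)$ to every surrogate triple count leaving layer $h$, and sums triples to obtain pairs. By Chernoff's bound, all $n_y,n'_y$ are at most $E/2$, except with probability $3G\,2^{-E/2}\le\delta$. All surrogate pair and triple counts are then within $E/2$ of the truth. Thus Assumption 2.3 holds.

*(b)* Take $n_0=\lfloor b\sqrt{G/m}/10\rfloor\ge1$. Compare two processes under $P_i$. Both generate true and surrogate trajectories, but the first feeds the mechanisms the true ones and the second feeds them the surrogates.

Three groups of counters involve $y$: incoming triples, pairs, and outgoing triples. At each dyadic level, the block sums in each group differ by at most $n_y+n'_y$ in $\ell_1$. Shifting $\mathrm{Lap}(b)$ by $v$ gives relative entropy at most $v^2/(2b^2)$. By the chain rule, the relative entropy between the processes is at most
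$$\frac{3m}{2b^2}\,\mathbb E\sum_y(n_y+n'_y)^2\le\frac{6m}{b^2}\Big(n_0+\frac{n_0^2}{G}\Big)\le\frac18 .$$
Pinsker's inequality gives $\mathbb P(\mathcal E)\ge1/4$ in the first process. ■

### 3.2 ARBITRARY PRIVATE LEARNERS

The next theorem transfers standard arguments to full information. Part (a) follows the bandit bounds of Azize and Basu [2022] and Luu [2026]. Part (b) is a packing argument [Hardt and Talwar, 2010]. As in Luu's JDP bounds, it inspects only the actions of unchanged users.

**Theorem 3.2** *Assume (3.1).*

*(a) Every $\varepsilon$-record-private learner has worst-case expected regret $\Omega(H\min\{K,\sqrt{XAK}+XA/\varepsilon\})$.*

*(b) Every $\varepsilon$-JDP learner has worst-case expected regret $\Omega(\min\{K,\sqrt{XAK}+X/\varepsilon\})$.*

**Proof** Let each arm lead at random to a chain of loss zero or a chain of loss one. This is an $R$-armed Bernoulli bandit with losses scaled by at least $H/2$. Bernoulli bandits have minimax regret $\Omega(\min\{K,\sqrt{RK}\})$ [Auer et al., 2002], which gives the non-private terms.

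*(a)* Under $P_0$, all arms lead to the chain of loss one. Under $P_i$, arm $i$ leads to the other chain. Apply $(\star)$ under $P_0$ with $K'=\min\{K,\lfloor R/(2\varepsilon)\rfloor\}$.

Given a policy, the path through the tree has the same law in both instances. So does the rest of the trajectory, unless $i$ is pulled. On $\mathcal E$, the two record sequences therefore differ in at most $1/\varepsilon$ episodes. Apply group privacy and average over the continuations in those episodes. This gives $\mathbb P_i(\mathcal E)\ge1/(2e)$, so the regret is $\Omega(HK')$.

*(b)* Let $K'=\min\{K,\lfloor G/(20\varepsilon)\rfloor\}$. If $K'<64G$, the non-private term already proves the claim. Otherwise let $x_0$ lead uniformly to $G$ states, and fix $v\in\{0,1\}^G$.

Each of the first $K'$ users is independently *blank*, with all losses zero, with probability $1/2$. Otherwise her loss is $\mathbb 1\{a\ne v_x\}$ on these $G$ states and zero elsewhere. Later users have zero loss. A user's action is chosen before her loss is revealed. Hence the expected regret equals the expected number of blank users who receive an action $a\ne v_x$.

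Suppose this number is at most $K'/128$ for every $v$. Decode $v_x$ by plurality vote over the actions of blank users at $x$. A state has fewer than $K'/(4G)$ blank users with probability at most $e^{-4}<1/32$. Every other wrongly decoded state accounts for at least $K'/(8G)$ wrong actions. The expected number of decoding errors is thus below $G/8$, and it is at most $G/4$ with probability at least $1/2$.

Now fix the users' states and the set of blank users, and erase the other users' losses one at a time. By JDP, the success probability falls by a factor of at most $e^{G/20}$. Afterwards the decoder is independent of $v$. For uniform $v$, Hoeffding's inequality bounds its success probability by $e^{-G/8}$. Hence $1/2\le e^{-3G/40}$, which is false for $G\ge12$. ■

## 4 LEARNING WITHOUT RELEASING TRANSITION COUNTS

We now describe *Private Gated Policy Optimization* (Private-GPO). Each state has a public weight, which serves as a guess of the probability of reaching it. Two *gates* replace the state's value by a constant when the secret model strongly disagrees with that guess. This limits the influence of each sample. The weights change only occasionally, and a small *tilt* of the policy earns enough negative regret to pay for the delay.

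**Reduction to two actions.** Duplicate actions until their number is a power of two. Replace each nonterminal state by a complete binary tree whose last edges carry the original losses and transitions. The result is a layered MDP with actions $\{0,1\}$, depth $D=H\lceil\log_2A\rceil$ and $n\le2XA$ nonterminal states. Each pair has at most $X$ possible successors.

Regret is unchanged. When an action has several copies, the learner draws the copy from its conditional law under $\pi_k$. Averaging over these draws preserves privacy. From now on we work in this MDP, and $r(x)$ denotes the number of decisions remaining at $x$.

**Parameters.** With sufficiently large absolute constants $C_1,C_2,C_3$, chosen in that order, set
$$\varepsilon_0=\min\{\varepsilon,\sqrt{n/K}\},\quad L=\lceil4\ln(6nXK)\rceil,\quad c=48D,\quad\kappa=1+1/D,$$
$$b=\frac{C_1D^7m^2}{\varepsilon_0},\quad E=mLb,\quad\tau=\lceil C_2DLE\rceil,\quad\alpha=\frac1{8Dm\tau},\quad T=C_3Dm\tau .$$

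Every counter is a Binary Mechanism of scale $b$. Each pair has a list of sampled successors, a visit counter, and a weight $w(x,a)$ that starts at $1$. Each state has three further counters, which restart together at the start of each of its *periods*. The *transcript* consists of all released block sums.

Episode $k$ has six steps. We omit $k$ and $x$ from the notation when they are clear.

**(1) Policy.** Put $w=w(x,0)+w(x,1)$ and $p_a=w(x,a)/w$. Let $\widetilde S(I)$ range over the released blocks that form the current estimate of the state's first counter. With $\alpha_j=\alpha(2-j/m)$, play
$$\pi(1|x)=p_1+u\,p_0p_1,\qquad u=\sum_I\alpha_{\log_2|I|}\,\widetilde S(I).$$

**(2) Secret models.** Let $N=N_k(x,a)$ be the largest power of two, at most $K$, such that some earlier estimate of the pair's visit counter is at least $2N+E$. Let $N=0$ if there is none.

Put $\omega=\min\{w,c\}$ and $\lambda(x,a)=\omega p_a$. The pair is *open* if
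$$\sum_{i\le k}\lambda_i(x,a)\le128cD\,N_k(x,a),$$
and *closed* otherwise. For an open pair, $P^{\rm f}(\cdot|x,a)$ is the empirical law of list entries $1,\dots,N$, and $P^{\rm v}(\cdot|x,a)$ is that of entries $N+1,\dots,2N$. Short lists are padded with a fixed successor. For a closed pair, both are zero.

**(3) Gates.** Starting from $f(x_0)=1$, compute forwards
$$\theta=\min\{1,cw/f\},\qquad g=\min\{1,cf/w\},$$
$$f(x,a)=\theta f(x)p_a,\qquad f(x')=\sum_{x,a}f(x,a)P^{\rm f}(x'|x,a).$$
Here $\theta=1$ if $f=0$. At most one of $\theta,g$ is below one.

**(4) Values.** After observing $\ell_k$, let $\widehat P=\min\{P^{\rm v},\kappa^2P^{\rm f}\}$ entrywise. Starting from $V=0$ at the terminal state, compute backwards
$$Q(x,a)=1+\ell_k(x,a)+\widehat PV(x,a),\qquad V(x)=\theta g\,\langle\pi(\cdot|x),Q(x,\cdot)\rangle+3r(x)(1-\theta).$$

**(5) Counters.** Feed $s$, $us$ and $t$ to the three counters of $x$, where
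$$s=\theta g\,w\,p_0p_1\big(Q(x,0)-Q(x,1)\big),\qquad t=\omega(1-g)-3Dw(1-\theta).$$
Also draw one layer uniformly at random. Append the user's successor at that layer to the list of the pair she visited there. Feed $1$ to that pair's visit counter and $0$ to the others.

**(6) Refresh.** Let $\widetilde S,\widetilde\Gamma,\widetilde B$ be the three estimates at $x$. If one has absolute value at least $\tau$, end the period and set
$$w(x,a)\leftarrow\frac{w(x,a)}{1+j_a/T},\qquad j_a=\big\lfloor(-1)^a\widetilde S+p_a(\widetilde\Gamma+\widetilde B)-3E\big\rfloor\ \text{ clipped to }[-8\tau,8\tau].$$

**Elementary properties.** The transcript determines $w,u,\pi,N$, the periods and the open pairs.

Each $\widetilde S(I)$ in step (1) is the difference of two estimates from the current period, so $|\widetilde S(I)|<2\tau$. Hence $|u|\le1/(2D)$, and $\pi(a|x)/p_a\in[1/\kappa,\kappa]$.

The flow $f$ has mass at most one in each layer. For every input, the definitions give
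$$f(x,a)\le c\lambda(x,a),\qquad\theta gw\le c\theta f,\qquad\omega\le|t|+c\theta f,\tag{4.1}$$
$$0\le V\le3r,\qquad1\le Q\le3r-1,\qquad|s|\le cDf,\qquad|t|\le c.\tag{4.2}$$
For the last inequality in (4.1), use $\omega g\le\min\{w,cf\}\le c\theta f$. Finally, $N$ takes at most $m$ positive values, so every pair satisfies
$$\sum_{k:\ \rm open}\lambda_k/N_k\le128cDm.\tag{4.3}$$

## 5 PRIVACY AND REGRET GUARANTEES

The lemmas of this section are proved in Appendix A. The first gives a sensitivity bound that does not grow with the number of states.

**Lemma 5.1 (Sensitivity)** *Fix the transcript. Suppose two inputs differ in at most one loss function, and in the lists of at most two pairs, each by one insertion, deletion or replacement. Then the streams $s,us,t$ differ by $O(D^7m)$ in $\ell_1$, summed over all states and episodes.*

**Theorem 5.2** *For $0<\varepsilon\le1$, Private-GPO is $\varepsilon$-record-private and hence $\varepsilon$-JDP. With full information and oblivious losses,*
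$$\mathbb E\mathcal R_K\le\widetilde O\Big(H^9\Big(\sqrt{XAK}+\frac{XA}\varepsilon\Big)+H^6X^2A\Big).$$

### 5.1 PRIVACY

Condition on the layers drawn in step (5). Replacing a record changes the input as in Lemma 5.1, and changes the visit streams by at most $2$ in $\ell_1$. The density of a transcript is a product of Laplace densities centered at the true block sums. Each stream entry lies in at most $m$ blocks. The logarithm of the density therefore changes by at most $O(D^7m^2)/b\le\varepsilon_0$. The policies are functions of the transcript, which proves the first claim of Theorem 5.2.

### 5.2 REGRET

We may assume $\varepsilon\ge1/K$, since otherwise the bound exceeds $HK$.

The algorithm uses only one transition from each trajectory. We can therefore generate each list as a prefix of an infinite i.i.d. sequence $\xi(x,a)$ with law $P(\cdot|x,a)$. In episode $k$, fresh randomness selects the recorded pair with probability $q^{\pi_k}(x,a)/D$.

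We analyze the process that reads these sequences in place of any padding. Appendix A.2 defines an event $\mathcal G$, of probability at least $1-1/K$, on which this process coincides with the algorithm.

Let $J_k$ and $J_k^*$ be the true value functions of $\pi_k$ and of the comparator for the loss $1+\ell_k$. Then
$$\mathcal R_K=\underbrace{\sum_k(J_k-V_k)(x_0)}_{\text{ERROR}}+\underbrace{\sum_k(V_k-J_k^*)(x_0)}_{\text{REG}}.$$
Define the gated true flow by
$$q(x_0)=1,\qquad q(x,a)=\theta q(x)\pi(a|x),\qquad q(x')=\sum_{(x,a)\ \rm open}q(x,a)P(x'|x,a).$$
Put $\beta=(P^{\rm v}-P)V$ on open pairs and $\beta=0$ on closed pairs.

For each period, let $S,\Gamma,B,U$ be the true sums of $s,us,t,|t|$. Sums of these quantities run over all periods of all states, including unfinished ones. Let $M$ be the total number of refreshes.

**Lemma 5.3 (Weights)** *On $\mathcal G$, we have $\text{REG}\le DT+\sum_k\langle q^*,\beta_k\rangle$ and*
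$$\sum(B+\Gamma)\le M\big(13E+128\tau^2/T\big)+O(nTL).$$

**Lemma 5.4 (Gates)** *On $\mathcal G$,*
$$\text{ERROR}\le\sum(B-U/4)-\sum_k\langle q_k,\beta_k\rangle+\widetilde O(D^6nX)+O(D^2nE).$$

**Lemma 5.5 (Tilt)** *On $\mathcal G$, outside an event of probability at most $1/K$,*
$$\sum(\Gamma+U/4)\ge\frac{M\alpha\tau^2}8-4\alpha c^2D^3K-O\big(\alpha E^2(M+nm)\ln(nK\tau)\big).$$

**Lemma 5.6 (Bias)** *$\mathbb E\sum_k\langle q^*-q_k,\beta_k\rangle\le12D^2\varepsilon_0K$.*

**Proof of the regret bound** Write $B-U/4=(B+\Gamma)-(\Gamma+U/4)$ and combine Lemmas 5.3–5.5. The coefficient of $M$ is
$$13E+\frac{128\tau^2}T+O\big(\alpha E^2\ln(nK\tau)\big)-\frac{\alpha\tau^2}8 .$$
Here $\alpha\tau^2/8=\tau/(64Dm)$, $m\le L$, and $\ln(nK\tau)=O(L+\ln(C_1C_2))$. For large $C_2$ and $C_3$, each positive term is at most $\alpha\tau^2/24$. The coefficient is thus nonpositive, so we need no bound on $M$.

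The exceptional events have total probability at most $2/K$. Both the regret and the sum in Lemma 5.6 are always $O(D^2K)$ in absolute value. Lemma 5.6 therefore gives
$$\mathbb E\mathcal R_K\le\widetilde O\big(nT+D^6nX+\alpha D^5K+D^2\varepsilon_0K\big).$$
We have $T=\widetilde O(D^9/\varepsilon_0)$ and $\alpha D^5=O(\varepsilon_0)$. Substituting $\varepsilon_0$, $n$ and $D$ proves the theorem. ■

Theorems 3.2 and 5.2, with the trivial bound $HK$, give the minimax rate.

**Corollary 5.7** *Assume (3.1), $\varepsilon\le1$, and either $\varepsilon\le1/X$ or $K\ge X^3A$. With full information and oblivious losses, the minimax expected regret of $\varepsilon$-record-private learners is*
$$\min\{K,\ \sqrt{XAK}+XA/\varepsilon\}$$
*up to logarithms and powers of $H$. For fixed $A$, the same holds for $\varepsilon$-JDP learners.*

### 5.3 FURTHER DISCUSSIONS

Ignoring logarithms and powers of $H$, our privacy term falls below $\sqrt{XAK}$ once $K\ge XA/\varepsilon^2$. A term $X^2A/\varepsilon$ does so only when $K\ge X^3A/\varepsilon^2$.

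Theorem 5.2 does not dominate the bound of Bai et al. in every regime. Its powers of $H$ are larger, and its leading term does not adapt to the effective support of $P$.

## 6 CONCLUSION AND FUTURE WORK

For full-information adversarial MDPs with oblivious losses, a factor $X^2A$ in the privacy cost is unavoidable if one knows only that the counts are accurate. A learner that keeps its model secret achieves $XA$. Under record privacy, this is optimal in the range of Corollary 5.7.

We leave open the optimal powers of $H$ and the removal of the non-private $X^2A$ term. We also do not settle the dependence on $A$ for general JDP learners, or the optimal privacy cost under bandit feedback.

## A OMITTED DETAILS FOR THE ANALYSIS

### A.1 SENSITIVITY (LEMMA 5.1)

With the transcript fixed, changing one loss function affects only that episode's $s$ and $us$. By (4.2), it contributes $O(cD^2)$. We may therefore assume that the losses agree.

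Let $\Delta$ denote the difference between the two inputs, and mark quantities of the second input by a prime. One list operation changes any window of $N$ entries by at most one replacement, as a multiset. Define
$$\rho_k=\sum_{x,a}c\lambda_k(x,a)\big(\|\Delta P^{\rm f}(\cdot|x,a)\|_1+\|\Delta P^{\rm v}(\cdot|x,a)\|_1\big).$$
Only two pairs contribute, and only while open, with each norm at most $2/N_k$. Hence (4.3) gives $\sum_k\rho_k=O(D^3m)$. Now fix an episode.

**Flows.** The map $f\mapsto\theta f=\min\{f,cw\}$ is $1$-Lipschitz. By (4.1) and induction over layers, $\sum_x|\Delta f(x)|\le\rho$ in each layer.

**Gates.** The identity $f(\theta-\theta')=(f\theta-f'\theta')+\theta'(f'-f)$ gives $f|\Delta\theta|\le2|\Delta f|$.

We also have $f|\Delta g|\le|\Delta f|$. If $f\le w/c$, this holds because $g$ is $(c/w)$-Lipschitz. Otherwise $g=1$, and $f(1-cf'/w)_+\le(f-f')_+$.

**Values.** Let $y_h=\sum f(x)|\Delta V(x)|$ and $z_h=\sum f(x,a)|\Delta Q(x,a)|$, with sums over layer $h$. The gate estimates, together with $\pi\le\kappa p$ and $\widehat P\le\kappa^2P^{\rm f}$, give
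$$y_h\le\kappa z_h+15D\rho,\qquad z_h\le\kappa^2y_{h+1}+12D\rho .$$
Since $y_D=0$ and $\kappa^{3D}\le e^3$, it follows that $z_h=O(D^2\rho)$.

**Streams.** Both $t$ and $\theta gw=\min\{w,cf,cw^2/f\}$ are $c$-Lipschitz functions of $f$. By (4.1),
$$|\Delta s(x)|\le3cD|\Delta f(x)|+c\sum_af(x,a)|\Delta Q(x,a)|.$$
The tilt $u$ is fixed by the transcript, and $|u|\le1$. The three streams thus differ by $O(cD^3\rho_k)$ in episode $k$. Summing over $k$ proves the lemma. ■

### A.2 THE GOOD EVENT

Draw all noise in advance, with one variable for each counter, possible starting episode and block. There are at most $10nK^2$ variables. Let $\mathcal G$ be the intersection of the following events.

1. Every noise variable has absolute value at most $Lb$. All estimates are then within $E$ of the truth.

2. For all pairs and all $k$, $\frac1D\sum_{i<k}q^{\pi_i}(x,a)$ is at most $2L$ plus twice the list length before episode $k$.

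3. For all pairs and all powers of two $N\le K$, both empirical laws $P'$ in step (2) satisfy, entrywise,
$$P'\le\kappa P+\eta,\qquad P\le\kappa P'+\eta,\qquad\eta=4DL/N.\tag{A.1}$$

Each noise variable violates the first condition with probability $e^{-L}$.

For the second, if indicators $I_i$ have conditional means $\mu_i$, then $\exp\sum_i(\mu_i/2-I_i)$ is a supermartingale. The maximal inequality gives failure probability $e^{-L}$ per pair.

For the third, Bernstein's inequality gives $|P'-P|\le P/(2D)+2DL/N$, except with probability $2e^{-L}$ per entry. This implies (A.1). A union bound yields $\mathbb P(\mathcal G)\ge1-1/K$.

On $\mathcal G$, the list length before episode $k$ lies between $2N_k$ and $4N_k+2E+2$. In particular, no padding is used. Since $q_i\le q^{\pi_i}$, the second condition gives
$$\sum_{i\le k}q_i(x,a)\le8D\big(N_k(x,a)+E\big).\tag{A.2}$$

### A.3 THE WEIGHTS (LEMMA 5.3)

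Define $d(x,a)=\theta g\big(Q(x,a)-\langle\pi,Q\rangle\big)+t/w$. Since $\theta g+(1-g)+(1-\theta)=1$,
$$Q(x,a)-V(x)=\theta g\big(Q(x,a)-\langle\pi,Q\rangle\big)+(1-g)Q(x,a)+(1-\theta)\big(Q(x,a)-3r\big).$$
By (4.2) and $\omega\le w$, it follows that $d(x,a)\le Q(x,a)-V(x)\le3D$. Substituting the formula for $\pi$ gives
$$w(x,a)\,d(x,a)=(-1)^as+p_a(us+t).\tag{A.3}$$

Before the last episode of a period, all three estimates are below $\tau$ in absolute value. One episode adds at most $cD\le E$. On $\mathcal G$, all true sums and estimates are therefore at most $2\tau$ in absolute value. Thus $j_a$ is never clipped, and (A.3) gives
$$0\le w(x,a)\sum_{\rm period}d(x,a)-j_a\le6E+1.\tag{A.4}$$

Consider the quantity $T/w(x,a)$. It starts at $T$, and a refresh increases it by $j_a/w(x,a)$. By (A.4), its final value is at most $T$ plus the sum of $d(x,a)$ over finished periods. The unfinished period contributes at least $-6\tau/w(x,a)\ge-T/w(x,a)$ to $\sum_kd_k(x,a)$. Hence
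$$\sum_kd_k(x,a)\ge-T,\qquad T/w_{\rm final}(x,a)\le T+3DK.\tag{A.5}$$

**The comparator.** Because $V\ge0$ and $\widehat P\le P^{\rm v}$, every pair satisfies $Q\le1+\ell+PV+\beta$. Telescoping along the comparator's trajectory gives
$$(J^*-V)(x_0)=\sum_{x,a}q^*(x,a)\big(1+\ell(x,a)+PV(x,a)-V(x)\big)\ge\langle q^*,d-\beta\rangle .$$
The mass of $q^*$ is $D$, so (A.5) proves the first claim.

**The potential.** For $|v|\le1/2$ we have $\ln(1+v)\ge v-v^2$. By (A.4), each refresh therefore satisfies
$$T\sum_a\ln(1+j_a/T)\ge\Gamma+B-13E-128\tau^2/T .$$
At each state the left sides telescope, and (A.5) bounds their sum by $2T\ln(1+3DK)$. An unfinished period has $\Gamma+B\le4\tau$. Summing over states proves the second claim. ■

### A.4 THE GATES (LEMMA 5.4)

Write $J(x,a)$ for the true action value. Since $J(x)\le2r(x)$,
$$J(x)-V(x)\le\theta\sum_a\pi(a|x)\big(J(x,a)-Q(x,a)\big)+3D(1-g)-(1-\theta).$$
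For an open pair, $J(x,a)-Q(x,a)=P(J-V)-\beta+(P^{\rm v}-\widehat P)V$. For a closed pair, the difference is at most $2D$. Unrolling gives
$$\begin{aligned}(J-V)(x_0)+\langle q,\beta\rangle\le{}&\sum_xq(x)\big[3D(1-g)-(1-\theta)\big]\\&+3D\sum_{\rm open}q(x,a)\|P^{\rm v}-\widehat P\|_1+2D\sum_{\rm closed}q(x,a).\end{aligned}\tag{A.6}$$

**Comparing the flows.** Put $\nu=X\sum_{\rm open}f(x,a)\eta(x,a)$. By (4.1) and (4.3), $\sum_k\nu_k=\widetilde O(D^4nX)$. For $x$ in layer $h$, let
$$\phi^+(x)=\big(q(x)-\kappa^{2h}f(x)\big)_+,\qquad\phi^-(x)=\big(f(x)-\kappa^{2h}q(x)\big)_+,\qquad\phi=\phi^++\phi^- .$$
Use (A.1), $\pi/p\in[1/\kappa,\kappa]$ and $\kappa^{2D}<8$. With sums over the open pairs that can lead to $x'$,
$$\phi^+(x')\le\sum\pi(a|x)P(x'|x,a)\phi^+(x)+8\sum f(x,a)\eta(x,a),$$
$$\phi^-(x')\le\kappa\sum p_aP(x'|x,a)\phi^-(x)+\sum f(x,a)\eta(x,a).$$
Thus $\phi$ has mass $O(\nu)$ in each layer, and $\sum_x\phi(x)=O(D\nu)$. At each state, $q\le8f+\phi$ and $f\le8q+\phi$. Likewise,
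$$q(x,a)\le8f(x,a)+\pi(a|x)\phi(x),\qquad f(x,a)\le8q(x,a)+p_a\phi(x).$$

**The first sum in (A.6).** If $g<1$, then $f\le\omega/c$, so
$$3Dq(1-g)\le\omega(1-g)/2+3D\phi=t/2+3D\phi .$$
If $\theta<1$, then $f>cw$, so $q\ge6Dw-\phi$ and $-q(1-\theta)\le2t+\phi$. In every case the summand is at most $t-|t|/2+3D\phi$.

**The second sum.** By (A.1), $P^{\rm v}\le\kappa^2P^{\rm f}+3\eta$. Hence $\|P^{\rm v}-\widehat P\|_1\le\min\{1,3X\eta\}$, and this term is $O(D^2\nu)$.

**The third sum.** Fix a pair and let $k$ be the last episode in which it is closed. By (4.1) and (A.2),
$$128cDN_k<\sum_{i\le k}\lambda_i\le\sum_{i\le k}p_{a,i}\big(|t_i|+c\phi_i\big)+64cD(N_k+E).$$
Solve for $N_k$ and apply (A.2) again. The pair's total contribution over all episodes is at most
$$16D^2(N_k+E)\le32D^2E+\sum_ip_{a,i}\big(|t_i|/4+D\phi_i\big).$$

Adding the three bounds leaves $\sum(t-|t|/4)+O(D^2\sum_k\nu_k+D^2nE)$, as claimed. ■

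### A.5 THE TILT (LEMMA 5.5)

**One period.** Pad the stream $s$ with zeros to length $2^m$. Let $S(I)$ be its sum over a block $I$, and put $W_j=\sum_{|I|=2^j}S(I)^2$.

A block enters the tilt exactly when it is a left child in the dyadic tree and the current episode lies in its right sibling. Let $(I,I')$ range over these sibling pairs, and let $Z_I$ be the noise of $I$. Then
$$\Gamma=\sum_{j<m}\alpha_j\sum_{|I|=2^j}\big(S(I)+Z_I\big)S(I').$$
At level $j$ we have $\sum S(I)S(I')=(W_{j+1}-W_j)/2$. Summation by parts gives
$$\Gamma\ge\frac\alpha2S^2-2\alpha W_0+\frac\alpha{2m}\sum_{j<m}W_j+Y,\qquad Y=\sum_{j<m}\alpha_j\sum_{|I|=2^j}Z_IS(I').\tag{A.7}$$

**Removing the feedback.** The noise at a state can affect that state's later inputs, so $Y$ need not have mean zero. A *schedule* specifies all sample sizes $N_k(x,a)$ and, for each refresh, its state, its episode and the integers $j_0,j_1$.

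Fix a schedule and the sequences $\xi$. Define a *forced run* that takes its sample sizes, periods and weights from the schedule, and computes $u,f,Q,V,s$ by the formulas of Section 4. These formulas make sense for all real $u$. The actual run equals the forced run of its own schedule.

In a forced run, $f,\theta,g$ do not depend on the noise. Nor do the losses, because the adversary is oblivious. By backward induction over layers, the entire stream $s$ of a state depends only on the noise of strictly later layers.

Condition also on the absolute values of the noise variables, and assume that all are at most $Lb$. Reveal their independent signs from the last layer to the first. For any fixed set $\mathcal J$ of periods and any $\chi>0$, the inequality $\cosh v\le e^{v^2/2}$ gives
$$\mathbb E\exp\Big(-\chi\sum_{\mathcal J}Y-2\chi^2\alpha^2L^2b^2\sum_{\mathcal J}\sum_{j<m}W_j\Big)\le1 .$$
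Take $1/\chi=4\alpha mL^2b^2\le4\alpha E^2$. By Markov's inequality and (A.7), except with probability $e^{-y}$,
$$\sum_{\mathcal J}\Big(\frac\alpha2S^2-\Gamma\Big)\le2\alpha\sum_{\mathcal J}W_0+4\alpha E^2y.\tag{A.8}$$

The number of choices of a schedule with $M$ refreshes and a set $\mathcal J$ is at most
$$(K+1)^{2nm}\big(nK(17\tau)^2\big)^M2^{M+n}.$$
Take $y=C(M+nm)\ln(nK\tau)$ with a large absolute constant $C$. A union bound over all these choices and all $M$ shows that (A.8) holds for all of them, except with probability $1/K$. It then holds for the actual run.

**Counting refreshes.** In the actual run, (4.2) gives $\sum W_0=\sum s^2\le c^2D^3K$. Put $\zeta=(\alpha S^2/2-\Gamma)_+$, and let $\mathcal J$ be the set of periods with $\zeta>0$. Then
$$\sum\zeta\le2\alpha c^2D^3K+4\alpha E^2y .$$

Every period satisfies $\Gamma+2\zeta\ge\max\{\alpha S^2/2,|\Gamma|\}$ and $U\ge|B|$. In a finished period, one of $|S|,|\Gamma|,|B|$ is at least $\tau-E\ge\tau/2$. Since $\alpha\tau\le1$, the quantity $\Gamma+2\zeta+U/4$ is at least $\alpha\tau^2/8$ for finished periods, and it is nonnegative for the others. Summing proves the lemma. ■

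### A.6 THE BIAS (LEMMA 5.6)

Fix a pair $(x,a)$ and an entry $\xi_i(x,a)$. Given all the sequences $\xi$, the likelihood of the transcript and the recorded pairs is a product of Laplace densities and selection probabilities $q^{\pi_k}/D$. The selection probabilities do not involve $\xi$ once the transcript is fixed. By Lemma 5.1, changing $\xi_i(x,a)$ changes this likelihood by a factor of at most $e^{\varepsilon_0}$.

Condition on the transcript, the recorded pairs and all other entries. By Bayes' rule, the conditional law of $\xi_i(x,a)$ is within a factor $e^{\varepsilon_0}$ of $P(\cdot|x,a)$.

The transcript determines whether the pair is open in episode $k$ with $N_k<i\le2N_k$. In that case the entry is used neither in $P^{\rm f}$ nor in any later layer of $P^{\rm v}$. The conditioning therefore determines $q_k(x,a)$ and the values $V_k$ on the next layer. Since $0\le V_k\le3D$,
$$\big|\mathbb E[V_k(\xi_i(x,a))\mid\cdot\,]-PV_k(x,a)\big|\le3D(e^{\varepsilon_0}-1)\le6D\varepsilon_0 .$$
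Multiply by $(q^*-q_k)(x,a)/N_k$, take expectations, and sum over entries, pairs and episodes. Each of $q^*$ and $q_k$ has mass at most $D$, which gives $12D^2\varepsilon_0K$. ■
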